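\documentclass[a4paper,10pt,twoside]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathptmx}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\numberwithin{equation}{section}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\toD{\stackrel{{\cal L}}{\longrightarrow}}
\def\Cov{\mathrm{Cov}}
\def\tr{\operatorname{tr}}
\def\ii{\mathrm{i}}
\def\Tp{\mathsf{T}}
\def\be{\mathbf{e}}

\title{Sharp efficiency bounds for the Gaussian kernel\\
under an unknown decaying drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the parameters of the covariance kernel
$ae^{-bt^2/2}$ can be estimated when a stationary Gaussian process with an
unknown integrated drift is observed at mesh $h$ on a long interval $[0,T]$.
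The drift and its derivative are bounded by a multiple of $e^{-\varphi(t)}$.
Here $\varphi$ is known, continuous, nondecreasing and regularly varying of
index less than two, and $\liminf\varphi(t)/\log t>1/4$. We prove a local
asymptotic minimax bound with an explicit constant, valid for every mesh. If
$h^2\varphi(T)\to0$, a restricted likelihood estimator on a thinned grid attains
it. For a polynomial envelope, the optimal errors for $a$ and $b$ are then of
order $T^{-1/2}(\log T)^{-1/4}$ and $T^{-1/2}(\log T)^{-5/4}$. For an
exponential envelope they are of order $T^{-3/4}$ and $T^{-7/4}$. In both cases
the known $\sqrt T$-consistent moment estimators have asymptotic efficiency zero.
\end{abstract}

\section{Introduction}
The Gaussian kernel is a standard model for smooth temporal dependence. We study
its estimation in the model
\begin{equation}\label{model}
X_t=Z_t+m(t),\qquad m(t)=\int_0^t\mu(s)\,ds,\qquad
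\E[Z_tZ_s]=ae^{-b(t-s)^2/2},
\end{equation}
where $Z$ is a centered Gaussian process. The parameter of interest is
$\sigma=(a,b)^\top\in(0,\infty)^2$, and the deterministic drift $\mu$ is an
unknown function. The data are $X_{t_i}$, $t_i=ih_n$, $0\le i\le n$, with
\begin{equation}\label{sampling}
h_n\to0,\qquad T_n=nh_n\to\infty.
\end{equation}

Shimizu~\cite[Corollary~4.1]{shimizu} showed that $\sigma$ can be estimated
without fitting the drift. If $|\mu(t)|+|\mu'(t)|\le C(1+t)^{-2-\eta}$ for some
$\eta>0$ and $T_nh_n^2\to0$, two sample moments give asymptotically normal
estimators of $a$ and $b$ with asymptotic variances
\begin{equation}\label{moment-var}
\frac{2\sqrt\pi\,a^2}{\sqrt b\,T_n},\qquad \frac{3\sqrt\pi\,b^{3/2}}{2T_n}.
\end{equation}
We ask how far \eqref{moment-var} can be improved. High frequencies are very
informative about a Gaussian kernel. They also have very little power, so that a
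minute drift can corrupt them.

Earlier work treats the two sides of this conflict separately. Heyde and
Dai~\cite{hd96} and Ginovyan and Sahakyan~\cite{gs16} give conditions under which
trends of order $t^{-\gamma}$, $\gamma>1/4$, leave the $\sqrt T$ limit of a
smoothed periodogram unchanged. Their frequency weight is fixed. Likelihood
inference for the Gaussian kernel on a fixed domain was studied by Loh and
Lam~\cite{ll00} and Xu and Stein~\cite{xs17}. Qaqish, Banerjee and
Li~\cite{qbl26} obtained its minimax rates on a fixed domain with zero mean and
independent measurement errors. The infill efficiency theory of
Castruccio~\cite{c26} excludes spectral densities that decay faster than every
power. We know of no earlier efficiency bound for this kernel under a
nonparametric drift.

We find the exact bound for the envelopes $e^{-\varphi}$ described in (E1) and
(E2) below, and attain it when $h_n^2\varphi(T_n)\to0$. The bound is the Whittle
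information of the time--frequency region
\begin{equation}\label{region}
\{(t,\lambda):\ t\le T_n,\ \lambda^2\le b(4\varphi(t)-\log t)\}.
\end{equation}
Under the hypotheses of~\cite{shimizu}, the variances \eqref{moment-var} can
therefore be reduced by factors of order $(\log T_n)^{1/2}$ and
$(\log T_n)^{5/2}$. No further reduction is possible uniformly over the drift
class, even from a continuous record. Under an exponential envelope the gains
are powers of $T_n$.

The lower bound uses a random drift that absorbs part of a change in the
covariance, an idea familiar from variance estimation in regression; see Wang et
al.~\cite{wbcl08}. We control the remaining information with Christoffel
functions. The use of test functions and of a trace identity for this purpose
follows M\'at\'e, Nevai and Totik~\cite{mnt91} and Simon~\cite{s09}; Christoffel
functions also appear in~\cite{c26}. The particular difficulty here is that the
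spectral density varies by an unbounded factor over the useful band. A window of
Ingham type~\cite{i34} deals with this in both the lower and the upper bound.

Section~\ref{sec:lower} states the lower bound. Section~\ref{sec:upper}
constructs the efficient estimator and evaluates the constants.
Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion}
lists the cases left open.

\paragraph{Notation.}
The law of the data is $P_{\sigma,\mu}$. The spectral density of $Z$, normalized
so that $\E[Z_tZ_0]=\int e^{\ii\lambda t}f_\theta(\lambda)\,d\lambda$, is
\[
f_\theta(\lambda)=e^{\theta_1-\theta_2\lambda^2},\qquad
\theta_1=\log\frac a{\sqrt{2\pi b}},\qquad \theta_2=\frac1{2b}.
\]
We pass freely between $\sigma$ and $\theta$. We put $v^{\otimes2}=vv^\top$ and
write $\|\cdot\|_F$ for the Frobenius or Hilbert--Schmidt norm. Positive
constants $c,C$ do not depend on $n$ and may differ between occurrences.

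\section{The information bound}\label{sec:lower}
\subsection{Assumptions on the drift}
For $L>0$ and a given function $\varphi$, let
\[
\mathcal M_L=\{\mu\in C^1[0,\infty):\
|\mu(t)|+|\mu'(t)|\le Le^{-\varphi(t)}\text{ for all }t\ge0\}.
\]
\begin{description}
\item[(E1)] The function $\varphi:[0,\infty)\to[0,\infty)$ is continuous and
nondecreasing. For some $\rho\in[0,2)$, we have
$\varphi(xt)/\varphi(t)\to x^\rho$ as $t\to\infty$, for every $x>0$.
\item[(E2)] $\liminf_{t\to\infty}\varphi(t)/\log t>1/4$.
\end{description}
Examples are $\varphi(t)=\gamma\log(1+t)$ with $\gamma>1/4$, for which $\rho=0$,
and $\varphi(t)=\kappa t^\rho$ with $\kappa>0$ and $0<\rho<2$. Put
$\psi(t)=4\varphi(t)-\log t$. Condition (E2) and the elementary properties of
regular variation give, as $t\to\infty$,
\begin{equation}\label{rv}
c\log t\le\psi(t)\asymp\varphi(t)=t^{\rho+o(1)},\qquad
\frac{\psi(xt)}{\psi(t)}\to x^\rho,\qquad
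\varphi(t+1)-\varphi(t)=o(\psi(t)).
\end{equation}
Define the cutoff frequency and the rate matrix by
\[
\Lambda_n(b)=\sqrt{b\,\psi(T_n)},\qquad
D_n(\sigma)=\sqrt{T_n\Lambda_n(b)}\;
\operatorname{diag}\left(\frac1a,\ \frac{\psi(T_n)}{2b}\right).
\]
The limiting information is the positive definite matrix
\begin{equation}\label{info}
I_\rho=\frac1{2\pi}\int_0^1\!\int_0^{\tau^{\rho/2}}
\begin{pmatrix}1\\x^2\end{pmatrix}^{\!\otimes2}dx\,d\tau
=\frac1{2\pi}\begin{pmatrix}c_1&c_3\\c_3&c_5\end{pmatrix},
\qquad c_k=\frac{2}{k(2+k\rho)}.
\end{equation}

\subsection{Local asymptotic minimax risk}
Fix $\sigma_0=(a_0,b_0)^\top$, $L>0$ and $v\in\R^2$. Let
$\mathcal U_n(M)=\{\sigma:|D_n(\sigma_0)(\sigma-\sigma_0)|\le M\}$ and
\[
\mathcal R_n(M)=\inf_{\widehat\sigma}\ \sup_{\sigma\in\mathcal U_n(M)}\
\sup_{\mu\in\mathcal M_L}\E_{\sigma,\mu}
\left[\min\left\{\big(v^\top D_n(\sigma_0)(\widehat\sigma-\sigma)\big)^2,\
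M^2\right\}\right],
\]
where the infimum is over all estimators.

\begin{thm}[Lower bound]\label{thm:lower}
Suppose (E1), (E2) and $T_n\to\infty$. Whatever the mesh $h_n$,
\[
\lim_{M\to\infty}\liminf_{n\to\infty}\mathcal R_n(M)\ge v^\top I_\rho^{-1}v.
\]
The same bound holds if the whole path $(X_t)_{0\le t\le T_n}$ is observed.
\end{thm}

\begin{remark}[Origin of the cutoff]
The following informal comparison explains \eqref{region}. A local change of
$\sigma$ changes $f_\theta(\lambda)$ by roughly $T_n^{-1/2}f_\theta(\lambda)$.
At a time $t$ of order $T_n$, the drift can supply power $e^{-2\varphi(t)}$. The
two quantities balance at $\lambda^2\approx b\psi(t)$. The drift has only to
imitate the change in the spectrum, not to cover the spectrum itself. This
accounts for the term $-\log t$, which affects the constant for polynomial
envelopes.
\end{remark}

\section{Efficient estimation on a thinned grid}\label{sec:upper}
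\subsection{The estimator}\label{sec:estimator}
Write $T=T_n$. Fix an integer $J\ge3$, put $\omega=1+1/J$, and form the separated
blocks
\[
B_j=[\,jT/J,\ (j+1-1/J)T/J\,],\qquad 1\le j\le J-1.
\]
For a multiple $\Delta$ of $h_n$, the $\Delta$-grid of $B_j$ consists of the
first observation time in $B_j$ and its translates by multiples of $\Delta$
within $B_j$.
\begin{description}
\item[Step 1 (pilot).] Let $\Delta_1$ be the least multiple of $h_n$ with
$\Delta_1\ge1$. For $r=1,2$, let $Q_r$ be the average of
$(X_{t+r\Delta_1}-X_t)^2$ over the pairs in the $\Delta_1$-grid of $B_1$. Solve
\[
Q_r=2\check a\{1-e^{-\check br^2\Delta_1^2/2}\},\qquad r=1,2,
\]
and denote the corresponding value of $\theta$ by $\check\theta$. Let $\beta$ be
the largest integer power of $\omega$ not exceeding $\check b/\omega^2$.
\item[Step 2 (thinning).] For $j\ge2$, let $\Delta_j$ be the least multiple of
$h_n$ such that
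\begin{equation}\label{thin}
\Omega_j:=\pi/\Delta_j\le\sqrt{\beta\,\psi(jT/J)}.
\end{equation}
Retain only the $\Delta_j$-grid of $B_j$. Cut $B_j$ into consecutive cells of
length one, the last possibly shorter. Replace the retained observations in each
cell by an orthonormal basis of their contrasts, that is, of the linear
combinations whose coefficients sum to zero. Collect all contrasts in
$y\in\R^N$.
\item[Step 3 (restricted likelihood).] Let $\Sigma(\theta)$ be block diagonal,
with the covariance matrices of the contrasts from $B_2,\ldots,B_{J-1}$ as its
blocks. Put
\[
S_n(\theta)=y^\top\Sigma(\theta)^{-1}y,\qquad
\ell_n(\theta)=-\tfrac12\log\det\Sigma(\theta)-\tfrac12S_n(\theta).
\]
Set $\widetilde\theta_1=\check\theta_1$, and determine $\widetilde\theta_2$ from
$S_n(\widetilde\theta)=N$. The left side is strictly increasing in $\theta_2$
when $y\ne0$. Finally, take one Newton step,
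\[
\widehat\theta=\widetilde\theta
-\{\partial^2\ell_n(\widetilde\theta)\}^{-1}\partial\ell_n(\widetilde\theta).
\]
\end{description}
Let $\widehat\sigma_{n,J}$ be the corresponding value of $\sigma$, with an
arbitrary fixed value if any step is undefined. The function $\ell_n$ is a sum of
restricted log-likelihoods in the sense of Patterson and Thompson~\cite{pt71}.
The rounding of the pilot and the Newton step are Le Cam's classical devices. The
estimator uses $\varphi$, but not $L$.

\subsection{Asymptotic normality}
\begin{thm}[Attainment]\label{thm:upper}
Suppose (E1), (E2), \eqref{sampling} and
\begin{equation}\label{mesh}
h_n^2\,\varphi(T_n)\to0.
\end{equation}
There is a deterministic sequence $J_n\to\infty$ with the following property.
Let $\sigma_n$ stay in a compact subset of $(0,\infty)^2$, and let $\mu_n$ be
measurable with $|\mu_n|\le Le^{-\varphi}$ for some $L$. Then, under
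$P_{\sigma_n,\mu_n}$,
\[
D_n(\sigma_n)(\widehat\sigma_{n,J_n}-\sigma_n)\toD N(0,I_\rho^{-1}).
\]
Moreover, $D_n(\sigma_n)(\widehat\sigma_{n,J}-\sigma_n)=O_P(1)$ for every fixed
$J\ge3$.
\end{thm}

\begin{cor}[Exact risk]\label{cor:exact}
Under (E1), (E2), \eqref{sampling} and \eqref{mesh},
\[
\lim_{M\to\infty}\liminf_{n\to\infty}\mathcal R_n(M)
=\lim_{M\to\infty}\limsup_{n\to\infty}\mathcal R_n(M)=v^\top I_\rho^{-1}v.
\]
\end{cor}

\begin{remark}[The mesh]
If $\varphi(t)=O(t)$, then \eqref{mesh} follows from the condition
$T_nh_n^2\to0$ of~\cite{shimizu}. Some restriction is necessary. Even with $b$
and $\mu$ known, the Fisher information for $\log a$ is $(n+1)/2$, and this is
$o(T_n\Lambda_n)$ when $h_n^2\varphi(T_n)\to\infty$. Under \eqref{mesh}, by
contrast, the estimator with fixed $J$ uses only $O_P(T_n\Lambda_n)=o_P(n)$
observations.
\end{remark}

\subsection{Polynomial and exponential envelopes}
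By the optimal variances we mean the diagonal entries of
$D_n^{-1}I_\rho^{-1}D_n^{-1}$, up to asymptotic equivalence.

\begin{example}[Polynomial envelope]\label{ex:poly}
Let $|\mu(t)|+|\mu'(t)|\le L(1+t)^{-\gamma}$ with $\gamma>1/4$, and suppose
$h_n^2\log T_n\to0$. Then $\psi(T_n)\sim(4\gamma-1)\log T_n$ and
\[
I_0^{-1}=\frac\pi2\begin{pmatrix}9&-15\\-15&45\end{pmatrix}.
\]
The optimal variances for $a$ and $b$ are
\[
\frac{9\pi a^2}{2\sqrt b\;T_n\{(4\gamma-1)\log T_n\}^{1/2}},\qquad
\frac{90\pi b^{3/2}}{T_n\{(4\gamma-1)\log T_n\}^{5/2}}.
\]
The drift condition of~\cite{shimizu} is the case $\gamma=2+\eta$. Dividing by
\eqref{moment-var} shows that the efficiencies of the moment estimators are
asymptotic to
\[
\frac{9\sqrt\pi}{4\{(7+4\eta)\log T_n\}^{1/2}},\qquad
\frac{60\sqrt\pi}{\{(7+4\eta)\log T_n\}^{5/2}}.
\]
\end{example}

\begin{example}[Exponential envelope]\label{ex:exp}
Let $|\mu(t)|+|\mu'(t)|\le Le^{-\kappa t}$ with $\kappa>0$, and suppose
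$T_nh_n^2\to0$. Then $\psi(T_n)\sim4\kappa T_n$ and
\[
I_1^{-1}=\frac\pi8\begin{pmatrix}45&-105\\-105&525\end{pmatrix}.
\]
The optimal variances are
\[
\frac{45\pi a^2}{16\sqrt{b\kappa}\;T_n^{3/2}},\qquad
\frac{525\pi b^{3/2}}{64\,\kappa^{5/2}\,T_n^{7/2}}.
\]
With $\kappa=1$, Theorem~\ref{thm:upper} applies in particular to the drift
$\xi e^{-t}$ of~\cite[Proposition~3.1]{shimizu}. The lower bound concerns the
whole class $\mathcal M_L$, not that one-parameter family.
\end{example}

\section{Proofs}\label{sec:proofs}
Throughout, $T=T_n$, and $n$ is sufficiently large. The parameter $\theta$ stays
in a compact subset of $\R\times(0,\infty)$, and $\Lambda=\Lambda_n(b)$ with $b$
in a compact subset of $(0,\infty)$. Since $\rho<2$, we can fix $\alpha\in(0,1)$
with $\alpha^2>(2-\alpha)\rho/2$. By \eqref{rv},
\begin{equation}\label{alpha}
\Lambda\to\infty,\qquad \Lambda^{2-\alpha}=o(T^{\alpha^2}),\qquad
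\Lambda=o(T^\alpha).
\end{equation}
In particular, $T^Ce^{C\Lambda^2-cT^{2\alpha}}\to0$ for all constants $c,C>0$.

\subsection{Preliminary bounds}
For a finite set of distinct times $t_i$ and an even integrable function $g$, put
\[
\be(\lambda)=(e^{\ii\lambda t_i})_i,\qquad
\Tp[g]=\int g(\lambda)\,\be(\lambda)\be(\lambda)^*\,d\lambda,\qquad
p_z(\lambda)=\sum_iz_ie^{\ii\lambda t_i}.
\]
The matrix $\Tp[g]$ is real and symmetric, and $z^*\Tp[g]z=\int|p_z|^2g$ for
complex vectors $z$. For a real positive definite matrix $\Sigma$, the reciprocal
Christoffel function is the even function
\begin{equation}\label{christoffel}
k_\Sigma(\lambda)=\be(\lambda)^*\Sigma^{-1}\be(\lambda)
=\sup_{z\ne0}\frac{|p_z(\lambda)|^2}{z^*\Sigma z}.
\end{equation}

\begin{lem}[Information inequality]\label{lem:info}
If $\Sigma\ge\Tp[f_\theta]$ and $s$ is real, even and bounded, then
\[
\|\Sigma^{-1/2}\Tp[sf_\theta]\Sigma^{-1/2}\|_F^2\le\int s^2f_\theta k_\Sigma\,d\lambda.
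\]
\end{lem}
\begin{proof}
The map $\mathsf C:z\mapsto\be(\cdot)^*\Sigma^{-1/2}z$ is a contraction into
$L^2(f_\theta\,d\lambda)$. The matrix on the left is $\mathsf C^*M_s\mathsf C$,
where $M_s$ is multiplication by $s$. Its squared norm is at most
$\|M_s\mathsf C\|_F^2$, which equals the right side.
\end{proof}

\begin{lem}[Window]\label{lem:window}
For every interval $B\subset[0,T+1]$ there is a smooth function $W$ with the
following properties.
\begin{enumerate}
\item[(i)] For $0\le k\le3$, we have $|W^{(k)}|\le C$ on $\R$ and
$|(1-W)^{(k)}|\le Ce^{-cT^{2\alpha}}$ on $B$.
\item[(ii)] For $|\lambda|\le2\Lambda$, all times $t_i$ and all $z$,
\[
f_\theta(\lambda)\Big|\sum_iz_iW(t_i)e^{\ii\lambda t_i}\Big|^2
\le\frac{|B|+o(T)}{2\pi}\int|p_z|^2f_\theta.
\]
\end{enumerate}
The constants and the $o(T)$ term are uniform in $B,\theta,\lambda,z$ and the
times.
\end{lem}
\begin{proof}
We start from Ingham's construction~\cite{i34}. Let $l_k=c_*k^{-2/(1+\alpha)}$,
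with $c_*$ chosen so that $\sum_{k\ge1}l_k=1$. Let $q$ be the density of
$\sum_kl_kU_k$, where the $U_k$ are independent and uniform on $[-1,1]$. It is
supported in $[-1,1]$. Its Fourier transform is
$\widehat q(y)=\prod_k\sin(l_ky)/(l_ky)$. Counting the factors with
$l_k|y|\ge e$ gives $|\widehat q(y)|\le Ce^{-|y|^\alpha}$.

Let $B'$ be $B$ enlarged by $2T^\alpha$ at each end. Define $W$ as the
convolution of $1_{B'}$, the density $T^{-\alpha}q(T^{-\alpha}\cdot)$ and the
$N(0,2\theta_2)$ density. The first two factors convolve to a function with
values in $[0,1]$ that equals one within distance $T^\alpha$ of $B$. Placing the
derivatives on the Gaussian factor proves (i).

By Fourier inversion, the sum in (ii) equals
$(2\pi)^{-1}\int\widehat W(y)p_z(\lambda+y)\,dy$. By Cauchy--Schwarz, the left
side of (ii) is at most $\int|p_z|^2f_\theta$ times
\begin{equation}\label{fejer}
\frac1{4\pi^2}\int|\widehat W(y)|^2\frac{f_\theta(\lambda)}{f_\theta(\lambda+y)}\,dy
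=\frac1{4\pi^2}\int\frac{4\sin^2(|B'|y/2)}{y^2}\,\Phi(y)\,dy,
\end{equation}
where $\Phi(y)=|\widehat q(T^\alpha y)|^2e^{\theta_2(2\lambda y-y^2)}$. Clearly
$\Phi(y)\le e^{C\Lambda|y|}$, and $\Phi(y)\le1$ for $|y|\ge4\Lambda$. For
$|y|\le4\Lambda$, \eqref{alpha} gives
\[
\Lambda|y|\le C\Lambda^{2-\alpha}|y|^\alpha=o(1)\,|T^\alpha y|^\alpha.
\]
Hence $\Phi\le C$ on $\R$. Now split \eqref{fejer} at $|y|=(T\Lambda)^{-1/2}$.
Since $\int4y^{-2}\sin^2(|B'|y/2)\,dy=2\pi|B'|$, it is at most
\[
\frac{|B'|}{2\pi}e^{C\sqrt{\Lambda/T}}+C\sqrt{T\Lambda}
=\frac{|B|+o(T)}{2\pi}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Assume $v\ne0$. Put $\Lambda=\Lambda_n(b_0)$ and
$d=I_\rho^{-1}v/(v^\top I_\rho^{-1}v)$, so that
\[
v^\top d=1,\qquad d^\top I_\rho d=1/(v^\top I_\rho^{-1}v).
\]
Fix $H>0$ and $\delta\in(0,1)$. Let $f_0$ be the spectral density at $\sigma_0$.
For $|u|\le H$, set
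\[
f_u=f_0e^{us},\qquad
s(\lambda)=(T\Lambda)^{-1/2}(d_1+d_2\lambda^2/\Lambda^2).
\]
This is the spectral density of a Gaussian kernel with parameter
$\sigma_u=(a_u,b_u)^\top$. Expanding $b=1/(2\theta_2)$ and
$a=e^{\theta_1}\sqrt{\pi/\theta_2}$ gives
\begin{equation}\label{path}
D_n(\sigma_0)(\sigma_u-\sigma_0)=ud+o(1).
\end{equation}
All estimates in this subsection are uniform in $|u|\le H$.

\paragraph{A random drift.}
The drift has two components. The first cancels the dependence on $u$ at high
frequencies. Put
\[
\bar f=f_0e^{H|s|},\qquad g_u=(\bar f-f_u)1_{\{|\lambda|>(1+\delta)\Lambda\}}\ge0,
\]
and let $G$ be a smooth centered stationary Gaussian process with spectral
density $g_u$. The second masks the early observations. With a standard Brownian
motion $\mathsf B$, put
\[
R_t=\frac12\int_t^{T+1}(r-t)^2w(r)\,d\mathsf B_r,\qquad
w(r)=T^{-3}e^{-\varphi(r)},\qquad 0\le t\le T+1.
\]
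Take $Z,G,\mathsf B$ independent, and write $Y=G+R$. Let $\chi$ be a translate of
a fixed smooth function, equal to one on $(-\infty,T]$ and to zero on
$[T+1/2,\infty)$. Define
\[
m(t)=\chi(t)\{Y_t-Y_0\zeta(t)\},\qquad \zeta(t)=e^{-b_ut^2/2}.
\]
Then $m\in C^2[0,\infty)$ and $m(0)=0$. We claim that
\begin{equation}\label{admissible}
P(m'\in\mathcal M_L)\to1,\qquad \E|Y_0|\to0.
\end{equation}

We have $g_u\le2H|s|\bar f$ and $\Lambda^2/(2b_0)=\psi(T)/2$. Since
$(1+\delta)^2>1+\delta$, a Gaussian tail bound absorbs the polynomial factors and
gives
\[
\int(1+\lambda^2)^3g_u\,d\lambda\le CT^{-1/2}e^{-(1+\delta)\psi(T)/2}
=Ce^{-2\varphi(T)-\delta\psi(T)/2}.
\]
On a unit interval, $\sup|G^{(k)}|\le\int(|G^{(k)}|+|G^{(k+1)}|)$. Summing $p$th
moments over these intervals yields
\[
\Big\|\max_{k\le2}\sup_{[0,T+1]}|G^{(k)}|\Big\|_{L^p}
\le C_pT^{1/p}e^{-\varphi(T)-\delta\psi(T)/4}.
\]
For large fixed $p$, this is $o(e^{-\varphi(T+1)})$ by \eqref{rv}.

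Next, $R_t''=\int_t^{T+1}w\,d\mathsf B$. Since $w$ is nonincreasing, integration
by parts gives $|R_t''|\le2w(t)\sup_{[0,T+1]}|\mathsf B|$. Integrating twice from
$T+1$, we obtain
\[
\E\max_{k\le2}\sup_{t\le T+1}e^{\varphi(t)}|R_t^{(k)}|\le CT^{-1/2}.
\]
Finally, $|\zeta^{(k)}|\le Ce^{-\varphi}$ for $k\le2$, because $\rho<2$. These
three bounds prove \eqref{admissible}.

Replace $m$ by zero on the event $m'\notin\mathcal M_L$, and let $\bar P_u$ be
the resulting law of the data. It is a mixture of laws $P_{\sigma_u,\mu}$ with
$\mu\in\mathcal M_L$. Before this replacement, the data were $Z+Y-Y_0\zeta$ at
the times $t_i$. The vector $(\zeta(t_i))_i$ is the first column of $\Tp[f_u]$
divided by $a_u$. Its squared Mahalanobis norm relative to $\Tp[f_u]$ is
therefore $1/a_u$. Conditionally on $Y$, deleting $Y_0\zeta$ changes the law by
at most $C|Y_0|$ in total variation. Thus \eqref{admissible} implies
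\begin{equation}\label{tv}
\|\bar P_u-N(0,\Sigma_u)\|_{TV}\to0,\qquad
\Sigma_u=\Tp[f_u+g_u]+\Cov\big((R_{t_i})_i\big).
\end{equation}

\paragraph{The remaining information.}
For $|\lambda|>(1+\delta)\Lambda$, the sum $f_u+g_u=\bar f$ does not depend on
$u$. Hence
$\partial_u\Sigma_u=\Tp[s1_{\{|\lambda|\le(1+\delta)\Lambda\}}f_u]$. Write
$k_u=k_{\Sigma_u}$. By Lemma~\ref{lem:info}, the Fisher information of
$N(0,\Sigma_u)$ satisfies
\begin{equation}\label{fisher}
\mathcal J_n(u)=\tfrac12\|\Sigma_u^{-1/2}(\partial_u\Sigma_u)\Sigma_u^{-1/2}\|_F^2
\le\int_0^{1+\delta}(d_1+d_2x^2)^2\,
\frac{f_u(\Lambda x)k_u(\Lambda x)}{T}\,dx.
\end{equation}

Fix $\tau\in[0,1)$, and let $W$ be the window for $B=[\tau T,T+1]$ and $f_u$. For
$|\lambda|\le2\Lambda$, put $V(t)=\chi(t)\{1-W(t)\}e^{\ii\lambda t}$. Then
\begin{equation}\label{split}
p_z(\lambda)=\sum_iz_iW(t_i)e^{\ii\lambda t_i}+\sum_iz_iV(t_i).
\end{equation}
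Taylor's formula at $T+1$ gives
$V(t)=-\frac12\int_t^{T+1}(r-t)^2V'''(r)\,dr$. By Cauchy--Schwarz and the It\^o
isometry,
\[
\Big|\sum_iz_iV(t_i)\Big|^2\le
\int_0^{T+1}\frac{|V'''|^2}{w^2}\,dr\;\cdot\;\E\Big|\sum_iz_iR_{t_i}\Big|^2.
\]
By Lemma~\ref{lem:window}(i), the integral is at most
\[
CT^7\Lambda^6\big\{1_{\{\tau>0\}}e^{2\varphi(\tau T)}
+e^{2\varphi(T+1)-cT^{2\alpha}}\big\}
\le CT^{13}1_{\{\tau>0\}}e^{2\varphi(\tau T)}+o(1).
\]
Also $z^*\Sigma_uz\ge\int|p_z|^2f_u+\E|\sum_iz_iR_{t_i}|^2$. Apply
Lemma~\ref{lem:window}(ii) to the first sum in \eqref{split}, and combine the two
sums by Cauchy--Schwarz. By \eqref{christoffel},
\begin{equation}\label{kbound}
f_u(\lambda)k_u(\lambda)\le\frac{(1-\tau)T}{2\pi}+o(T)
+CT^{13}1_{\{\tau>0\}}f_u(\lambda)e^{2\varphi(\tau T)}.
\end{equation}

Taking $\tau=0$ gives $f_uk_u/T\le1/(2\pi)+o(1)$ uniformly on
$|\lambda|\le2\Lambda$. This suffices when $\rho=0$. Suppose $\rho>0$, fix
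$x\in(0,2)$, and take $0<\tau<\min(1,x^{2/\rho})$. Then
\[
f_u(\Lambda x)\le Ce^{-x^2\psi(T)/2},\qquad
2\varphi(\tau T)=\{\tau^\rho+o(1)\}\psi(T)/2,\qquad \log T=o(\psi(T)).
\]
The last term of \eqref{kbound} therefore tends to zero at $\lambda=\Lambda x$.
Letting $\tau$ increase to its upper limit gives
\[
\limsup_n\sup_u\frac{f_u(\Lambda x)k_u(\Lambda x)}T\le\frac{(1-x^{2/\rho})_+}{2\pi}.
\]
The bound for $\tau=0$ justifies the reverse Fatou inequality in \eqref{fisher}.
Comparing with \eqref{info}, we obtain for every $\rho\in[0,2)$
\begin{equation}\label{Jbound}
\limsup_n\sup_{|u|\le H}\mathcal J_n(u)\le d^\top I_\rho d+C_d\delta,
\end{equation}
where $C_d$ depends only on $d$.

\paragraph{The risk.}
Give $u$ the prior density $H^{-1}\cos^2(\pi u/2H)$ on $[-H,H]$, whose Fisher
information is $\pi^2/H^2$. The van Trees inequality~\cite{gl95} states that the
quadratic Bayes risk of any estimator of $u$ in the family $N(0,\Sigma_u)$ is at
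least the reciprocal of $\pi^2/H^2$ plus the prior mean of $\mathcal J_n(u)$. For
estimators with values in $[-H,H]$ the loss is bounded. By \eqref{tv}, the same
bound then holds under $\bar P_u$, up to $o(1)$.

Given $\widehat\sigma$, let $\widehat u$ be the projection of
$v^\top D_n(\sigma_0)(\widehat\sigma-\sigma_0)$ onto $[-H,H]$. By \eqref{path},
\[
|\widehat u-u|\le
\min\{|v^\top D_n(\sigma_0)(\widehat\sigma-\sigma_u)|+o(1),\ 2H\}.
\]
If $M>H\max(2,|d|)$, then $\sigma_u\in\mathcal U_n(M)$ for large $n$. Hence
\[
\liminf_n\mathcal R_n(M)\ge\{d^\top I_\rho d+C_d\delta+\pi^2/H^2\}^{-1}.
\]
Let $M\to\infty$, then $\delta\to0$ and $H\to\infty$.

None of the estimates depends on the mesh. For fixed $T$, the posterior mean of
$u$ given the dyadic grids of $[0,T]$ converges in $L^2$ to its posterior mean
given the path, by martingale convergence. The Bayes risk bound, and hence the
theorem, extends to the continuous record. \qed

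\subsection{Bounds for the thinned grid}\label{sec:grid}
Assume \eqref{sampling} and \eqref{mesh}. Fix $J\ge3$, and let
$\sigma_n=(a_n,b_n)^\top\to(a_*,b_*)^\top\in(0,\infty)^2$ and
$|\mu_n|\le Le^{-\varphi}$. Put $\Lambda=\Lambda_n(b_n)$. In this subsection,
$\beta$ is a deterministic constant with
\begin{equation}\label{beta}
\omega^{-4}\le\nu^2:=\beta/b_*\le\omega^{-1}.
\end{equation}
Let $N_j$ be the number of retained times in $B_j$. By \eqref{rv}, \eqref{thin}
and \eqref{mesh},
\[
\Omega_j/\Lambda\to x_j:=\nu(j/J)^{\rho/2}\in(0,1),\qquad
N_j=|B_j|\Omega_j/\pi+O(1),\qquad N\asymp T\Lambda.
\]
We use the coordinates $\vartheta=(\theta_1,-\Lambda^2\theta_2)$, in which
$\log f_\theta=\vartheta_1+\vartheta_2\lambda^2/\Lambda^2$. The true value is
$\vartheta^0$. A missing argument or subscript indicates evaluation at
$\vartheta^0$.

On a grid of spacing $\pi/\Omega$, the matrix $\be\be^*$ has period $2\Omega$ and
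its integral over a period is $2\Omega$ times the identity. Thus
\[
\Tp[f_\theta]=\int_{-\Omega}^\Omega F_\theta\,\be\be^*\,d\lambda,\qquad
F_\theta(\lambda)=f_\theta(\lambda)\sum_{k\in\mathbb Z}e^{-\theta_2y_k},\qquad
y_k=(\lambda+2k\Omega)^2-\lambda^2.
\]
In particular, the least eigenvalue satisfies
\begin{equation}\label{mineig}
\lambda_{\min}(\Tp[f_\theta])\ge2\Omega f_\theta(\Omega).
\end{equation}
For $|\lambda|\le\Omega$, we have $y_0=0$ and $y_k\ge4\Omega^2(k^2-|k|)$. Take
$\Omega=\Omega_j$ with $j\ge2$. The sum over $k$ is at least one, and it is
bounded together with its first three $\theta_2$-derivatives. At
$\lambda=\Omega x$ with $|x|<1$ fixed, it tends to one. Consequently
\begin{equation}\label{alias}
f\le F\le Cf,\qquad \frac{F(\Omega x)}{f(\Omega x)}\to1,\qquad
\sup_{|\lambda|\le\Omega}
\Big|\partial_{\vartheta_2}\log F-\frac{\lambda^2}{\Lambda^2}\Big|\le\frac C{\Lambda^2}.
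\end{equation}
For $|\vartheta-\vartheta^0|\le1$, the same representation shows that
$F_\theta\asymp F$ on $[-\Omega,\Omega]$. It also shows that all
$\vartheta$-derivatives of $F_\theta$ of order at most three are bounded by $CF$.
These inequalities pass to the covariance matrices of the contrasts:
\begin{equation}\label{loewner}
c\Sigma\le\Sigma(\vartheta)\le C\Sigma,\qquad
-C\Sigma\le\partial^\iota\Sigma(\vartheta)\le C\Sigma,
\qquad |\iota|\le3,\quad|\vartheta-\vartheta^0|\le1.
\end{equation}
Put $A_i=\Sigma^{-1/2}(\partial_{\vartheta_i}\Sigma)\Sigma^{-1/2}$. Then $A_1$ is
the identity, and $A_2$ has bounded operator norm.

\begin{lem}[Information of the contrasts]\label{lem:trace}
The matrix with entries $\tr(A_iA_k)/(2T\Lambda)$ converges to
\[
I_{J,\nu}=\frac{1-1/J}{2\pi J}\sum_{j=2}^{J-1}\int_0^{x_j}
\begin{pmatrix}1\\x^2\end{pmatrix}^{\!\otimes2}dx>0.
\]
\end{lem}
\begin{proof}
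Consider one block. Write $\Omega=\Omega_j$, and translate its grid to start at
zero. Let $k=k_{\Tp[f]}$ for this grid, and let $W$ be the window for the
translated block. By Lemma~\ref{lem:window}(i) and \eqref{mineig},
\[
\Big|\sum_iz_i\{1-W(t_i)\}e^{\ii\lambda t_i}\Big|^2
\le CN_je^{C\Lambda^2-cT^{2\alpha}}\int|p_z|^2f.
\]
With Lemma~\ref{lem:window}(ii), this gives $fk\le\{|B_j|+o(T)\}/(2\pi)$ on
$[-\Omega,\Omega]$. By \eqref{alias}, the functions
\[
\kappa_n(x)=2\pi F(\Omega x)k(\Omega x)/|B_j|,\qquad |x|<1,
\]
are uniformly bounded and satisfy $\limsup_n\kappa_n(x)\le1$. On the other hand,
$\int_{-\Omega}^\Omega Fk$ is the trace of the identity matrix of size $N_j$, so
$\int_{-1}^1\kappa_n\to2$. Dominated convergence applied to $(\kappa_n-1)_+$ now
shows that
\begin{equation}\label{L1}
\kappa_n\to1\quad\text{in }L^1(-1,1).
\end{equation}

Let $\Pi$ be the orthogonal projection in $L^2([-\Omega,\Omega],F\,d\lambda)$
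onto the span of $e^{\ii\pi l\lambda/\Omega}$, $0\le l<N_j$. For bounded $g$, we
have $\tr(\Pi M_g\Pi)=\int_{-\Omega}^\Omega gFk$. The $j$th block of $A_2$ is
unitarily equivalent to the compression of multiplication by
$\partial_{\vartheta_2}\log F$ to the subspace of contrasts. This subspace has
codimension $O(T)=o(N_j)$ in the range of $\Pi$. Put
$g_0(\lambda)=\lambda^2/\Lambda^2$. By \eqref{alias}, the traces of the block and
of its square differ by $o(N_j)$ from those of $\Pi M_{g_0}\Pi$ and of its
square. Furthermore,
\[
\tr\{(\Pi M_{g_0}\Pi)^2\}=\tr(\Pi M_{g_0^2}\Pi)-\|(1-\Pi)M_{g_0}\Pi\|_F^2.
\]
The function $x^2$ on $[-1,1]$ is a uniform limit of trigonometric polynomials in
$\pi x$. For any $\epsilon>0$, we can thus approximate $g_0$ within $\epsilon$ by
a trigonometric polynomial $g$ in $\pi\lambda/\Omega$ whose degree $D$ does not
depend on $n$. The operator $(1-\Pi)M_g\Pi$ has rank at most $2D$. Therefore
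\[
\|(1-\Pi)M_{g_0}\Pi\|_F\le\sqrt{2D}\,\|g\|_\infty+\epsilon\sqrt{N_j},
\]
and the square of the left side is $o(N_j)$. By \eqref{L1}, the trace of the
$r$th power of the block, for $r=0,1,2$, equals
\[
\frac{|B_j|\Lambda}{\pi}\int_0^{x_j}x^{2r}\,dx+o(T\Lambda).
\]
Sum over $j$ and use $|B_j|=(1-1/J)T/J$.
\end{proof}

\begin{lem}[Decoupling and drift]\label{lem:decouple}
Up to an error $o(1)$ in total variation, the retained observations from
$B_1,\ldots,B_{J-1}$ may be taken independent across blocks. Under the resulting
law,
\[
\Sigma^{-1/2}y=\varepsilon+\mathbf m,\qquad |\mathbf m|^2=o(\sqrt T),
\]
where $\mathbf m$ is deterministic and $\varepsilon$ is a standard normal vector
independent of the pilot data.
\end{lem}
\begin{proof}
There are $O(T\Lambda)$ retained observations. The blocks are separated by
$T/J^2$, so covariances between them are at most $Ce^{-cT^2}$. By \eqref{mineig},
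the block diagonal part of the covariance matrix has least eigenvalue at least
$e^{-C\Lambda^2}$. After whitening by this part, the off-diagonal part has
Frobenius norm at most $CT\Lambda e^{C\Lambda^2-cT^2}\to0$. The Kullback--Leibler
divergence between the two Gaussian laws tends to zero, and Pinsker's inequality
proves the first assertion.

Put $T'=jT/J$. On a cell of $B_j$, the oscillation of $m$ is at most
$Le^{-\varphi(T')}$. The mean of the contrasts from $B_j$ therefore has squared
norm at most $N_jL^2e^{-2\varphi(T')}$. Since the contrasts are orthonormal,
\eqref{mineig} also applies to their covariance matrix. By \eqref{thin} and
\eqref{beta}, $f(\Omega_j)\ge ce^{-(1-c_0)\psi(T')/2}$ for some $c_0>0$. The
contribution of $B_j$ to $|\mathbf m|^2$ is thus at most
\[
C\frac{N_j}{\Omega_j}e^{-2\varphi(T')+(1-c_0)\psi(T')/2}
\le CT^{1/2}e^{-c_0\psi(T')/2}=o(\sqrt T).\qedhere
\]
\end{proof}

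\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:exact}}
Take $J$, $\sigma_n$ and $\mu_n$ as in Section~\ref{sec:grid}.

\paragraph{The pilot.}
The increments of $Z$ in Step 1 have uniformly summable covariances. The averages
of their squares therefore have variance $O(T^{-1})$. By (E2), the increments of
$m$ on $B_1$ are $O(T^{-1/4})$. Their squares contribute $O(T^{-1/2})$ to $Q_r$,
and the cross terms contribute $O_P(T^{-3/4})$. Hence
\[
Q_r=2a_n(1-q_n^{r^2})+O_P(T^{-1/2}),\qquad q_n=e^{-b_n\Delta_1^2/2}.
\]
The ratio $(1-q^4)/(1-q)=1+q+q^2+q^3$ has positive derivative on $(0,1)$, and
$\Delta_1\to1$. It follows that
\begin{equation}\label{pilot}
\check\sigma-\sigma_n=O_P(T^{-1/2}).
\end{equation}
With probability tending to one, $\beta$ is therefore one of the finitely many
powers of $\omega$ satisfying \eqref{beta}.

\paragraph{A fixed value of $\beta$.}
Fix one such value, and work under the decoupled law of
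Lemma~\ref{lem:decouple}. Derivatives are taken in $\vartheta$; the Newton step
is invariant under this linear change of coordinates. For a deterministic
symmetric matrix $A$ of bounded operator norm,
\begin{equation}\label{quad}
(\varepsilon+\mathbf m)^\top A(\varepsilon+\mathbf m)-\tr A
=\varepsilon^\top A\varepsilon-\tr A+o_P(\sqrt T)=O_P(\sqrt N).
\end{equation}
The score $\partial_i\ell_n(\vartheta^0)$ is one half of the left side with
$A=A_i$. Diagonalize an arbitrary linear combination of $A_1$ and $A_2$. Its
eigenvalues are bounded, so Lyapunov's theorem, Lemma~\ref{lem:trace} and the
Cram\'er--Wold device give
\begin{equation}\label{score}
(T\Lambda)^{-1/2}\partial\ell_n(\vartheta^0)\toD N(0,I_{J,\nu}).
\end{equation}
Differentiating again and using \eqref{loewner} and \eqref{quad}, we get
\begin{equation}\label{hessian}
\partial_i\partial_k\ell_n(\vartheta^0)=-\tfrac12\tr(A_iA_k)+O_P(\sqrt N).
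\end{equation}
By \eqref{loewner}, all derivatives of $\ell_n$ and $S_n$ of orders one to three
are bounded on $|\vartheta-\vartheta^0|\le1$ by
$C(N+|\varepsilon+\mathbf m|^2)=O_P(N)$.

We next locate $\widetilde\vartheta$. By \eqref{quad},
\[
S_n(\vartheta^0)=N+O_P(\sqrt N),\qquad
\partial_2S_n(\vartheta^0)=-\tr A_2+O_P(\sqrt N).
\]
Lemma~\ref{lem:trace} gives $\tr A_2\ge cN$, and \eqref{pilot} gives
$\widetilde\vartheta_1-\vartheta_1^0=O_P(T^{-1/2})$. For fixed $H>0$, Taylor's
formula yields
\[
N^{-1}\sqrt T\,\{S_n(\widetilde\vartheta_1,\vartheta_2^0\pm HT^{-1/2})-N\}
=\mp H\tr A_2/N+\Xi_n+o_P(1),
\]
where $\Xi_n=O_P(1)$ does not depend on $H$. For large $H$, the two values have
opposite signs with probability arbitrarily close to one. By continuity and
monotonicity, $\widetilde\vartheta$ exists with probability tending to one, and
$\widetilde\vartheta-\vartheta^0=O_P(T^{-1/2})$.

Expanding $\partial\ell_n(\vartheta^0)$ about $\widetilde\vartheta$ now gives
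\[
\widehat\vartheta-\vartheta^0
=-\{\partial^2\ell_n(\widetilde\vartheta)\}^{-1}
\{\partial\ell_n(\vartheta^0)+O_P(N/T)\}.
\]
Here $N/T\asymp\Lambda=o(\sqrt{T\Lambda})$. Also
$-\partial^2\ell_n(\widetilde\vartheta)/(T\Lambda)\to I_{J,\nu}$ in probability,
by \eqref{hessian} and the bound on the third derivatives. Returning to $\sigma$
as in \eqref{path}, we conclude that
\begin{equation}\label{linear}
D_n(\sigma_n)(\widehat\sigma_{n,J}-\sigma_n)
=I_{J,\nu}^{-1}(T\Lambda)^{-1/2}\partial\ell_n(\vartheta^0)+o_P(1).
\end{equation}

\paragraph{Random $\beta$ and the choice of $J_n$.}
The event that $\beta$ takes a given value is determined by the pilot data. For
that value, the leading term of \eqref{linear} is independent of the pilot data
under the corresponding decoupled law. Sum over the finitely many values and use
\eqref{score}. The law of $D_n(\sigma_n)(\widehat\sigma_{n,J}-\sigma_n)$ is then
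within $o(1)$ of a mixture of the laws $N(0,I_{J,\nu}^{-1})$,
$\omega^{-2}\le\nu\le1$, in the bounded Lipschitz metric $d_{BL}$. Since every
sequence in a compact set has a convergent subsequence, this proves tightness for
fixed $J$. It also shows that
\[
\limsup_n\ \sup_{\sigma\in[1/J,J]^2}\ \sup_{|\mu|\le Je^{-\varphi}}
d_{BL}\big(\mathcal L_{\sigma,\mu}\{D_n(\sigma)(\widehat\sigma_{n,J}-\sigma)\},
N(0,I_\rho^{-1})\big)\le\epsilon_J,
\]
where
\[
\epsilon_J=\sup_{\omega^{-2}\le\nu\le1}
d_{BL}\big(N(0,I_{J,\nu}^{-1}),N(0,I_\rho^{-1})\big).
\]
The matrices $I_{J,\nu}$ are Riemann sums that converge to \eqref{info},
uniformly over this range of $\nu$, as $J\to\infty$. Hence $\epsilon_J\to0$.
Choose increasing integers $n_J$ such that the double supremum above is at most
$\epsilon_J+1/J$ for $n\ge n_J$. Then $J_n=\max\{J:n_J\le n\}$ has the property
stated in Theorem~\ref{thm:upper}.

Finally, $D_n(\sigma_0)D_n(\sigma)^{-1}$ tends to the identity uniformly on
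$\mathcal U_n(M)$. The truncated loss is bounded and continuous, so
Theorem~\ref{thm:upper} gives $\limsup_n\mathcal R_n(M)\le v^\top I_\rho^{-1}v$
for every $M$. Together with Theorem~\ref{thm:lower}, this proves
Corollary~\ref{cor:exact}. \qed

\section{Concluding remarks}\label{sec:conclusion}
Under (E1), (E2) and \eqref{mesh}, the decay of an unknown drift determines the
bandwidth available for estimating a Gaussian kernel. The rate $\sqrt{T_n}$ is
not optimal for either parameter. The optimal rates and constants do not depend
on the size $L$ of the drift class or on the mesh. They are attained by
discarding most of the observations and applying a restricted likelihood to the
rest.

Several cases are not covered. Lemma~\ref{lem:window} needs the cutoff frequency
to be small relative to the horizon, which excludes $\rho\ge2$. Polynomial
envelopes with $\gamma\le1/4$ fall outside (E2). When $h_n^2\varphi(T_n)$ is of
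order one, the lower bound remains valid, but we have not determined the exact
constant. The sequence $J_n$ comes from a diagonal argument and is not explicit.
The estimator also requires a known envelope, and the cost of adapting to an
unknown one remains open.

\end{document}
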